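# Quantized Training of Convex Models Without Extra Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully sharded training, workers do not keep the model, so the weights must be sent again for every gradient. Markov, Vladu, Guo and Alistarh showed that training with quantized weights can match the best model on a randomly shifted $b$-bit grid, provided the weights are sent with more than $b$ bits. Their surplus grows with the condition number and with the gradient noise. We show that for convex losses the surplus can be made to vanish. For every fixed $b$, we give a polynomial-time protocol in which every transmitted model, including the final one, takes $b+o(1)$ bits per weight. With high probability, its output is at least as good as the best grid point. The loss is observed only at transmitted models, and we assume no smoothness, curvature or Lipschitz bound. Stochastic or quantized gradients cost more rounds and an arbitrarily small additive error, but no more bits per weight. The rate is optimal, and randomness is essential: with $n$ weights, a deterministic protocol using polynomially many rounds needs $(\frac12-o(1))\log_2 n$ extra bits per weight.

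## 1 Introduction

Large models are commonly trained with their weights partitioned across machines, as in fully sharded data-parallel (FSDP) training (Rajbhandari et al., 2020). A worker receives the weights when it needs a gradient and discards them afterwards. It holds no earlier copy against which an update could be encoded, so each message must describe the whole model. Shortening these messages is delicate, because gradients are then evaluated only at quantized weights.

Markov et al. (2023) set a natural standard for such training: it should do as well as the best model on a randomly shifted $b$-bit grid. Their method, QSDP, meets this standard up to an additive $\varepsilon$ for $\beta$-smooth losses with the $\alpha$-Polyak–Łojasiewicz (PL) property. It does so by working on a finer grid. Even with exact gradients, their theorem asks for at least $4+2\log_2(\beta/\alpha)$ extra bits per weight. With noisy gradients, the surplus also grows like $\log_2(1/\varepsilon)$. At condition number $10^6$, matching a 4-bit model takes about 48 bits.

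This leaves a basic question open. *Does it take more bits per weight to train a quantized model than to store it?*

**Contribution.** We show that for convex losses in high dimension, it does not.

- A polynomial-time protocol with $b+o(1)$ bits per weight matches the best point of a randomly shifted $b$-bit grid, on every convex loss and with no additive error (Theorem 2). The same holds against any randomly shifted codebook of that size.
- The same precision suffices with stochastic and quantized gradients. At constant relative accuracy, $n^{o(1)}$ rounds are enough (Corollary 3).
- No protocol can use fewer than $b-o(1)$ bits per weight, and efficient deterministic protocols need about $\frac12\log_2 n$ more (Theorem 4).

The main idea is to optimize over the distribution of the transmitted model. We build that model in stages, so that it is linear in the parameters of each stage and its description length is controlled by a convex function of them. Gradients at quantized models then give cutting planes for the parameters.

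The results are asymptotic, and we do not propose the protocol as a practical replacement for QSDP.

## 2 Related Work

Analyses of training with rounded weights bound the error through the grid spacing and regularity constants of the loss. Examples include Li et al. (2017) and the recent work of Nikdan et al. (2026) on removing master weights. Markov et al. (2023) is the closest to ours, since it compares with the best quantized model. Schemes that send differences of models (e.g., Gruntkowska et al., 2023) need workers that keep a copy. Lower bounds for quantized gradients (e.g., Kim, 2026) concern the other direction of communication.

In post-training quantization, GPTQ (Frantar et al., 2023) shapes the rounding error by a triangular matrix. Ordentlich and Polyanskiy (2026) analyze such schemes at high rate, and Harbuzova et al. (2026) show that one random codebook is nearly optimal for all quadratic losses. Havasi et al. (2019) compress networks by training a Gaussian distribution over the weights and encoding a sample. In these works the encoder knows the loss, or evaluates it at full precision, and only the final model must be short. In our setting, every model at which the loss is ever observed must be short.

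Several of our tools are borrowed. Our encoder combines the Poisson representation of Li and El Gamal (2018) with dithering at a random step size (Agustsson and Theis, 2020). Encoding along a diffusion appears in Theis et al. (2022). Our reference path discretizes Föllmer's drift (see Lehec, 2013), with an error estimate in the style of Lacker et al. (2024). Convexity of Gaussian variational problems in the Cholesky factor is due to Challis and Barber (2013). The nested search is related to multistage stochastic approximation (Lan and Zhou, 2021) and recursive cutting planes (Blanchard et al., 2023), and uses accuracy certificates (Nemirovski et al., 2010). The one deep geometric input is a theorem of Bizeul and Klartag (2025).

## 3 Background and Motivation

### 3.1 Training with Stateless Workers

The weights lie in $[-1,1]^n$. We treat the machines holding the optimizer state as one party, the *owner*. The owner and the workers share a read-only random tape that is independent of the loss $f$. A fixed *decoder* maps a bit string and the tape to a point of the cube.

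In each round, the owner sends a string. A worker decodes it to a point $y$, replies with $f(y)$ and a subgradient at $y$, and forgets everything. The owner has no other access to $f$. At the end it outputs a string, whose decoding is the trained model $\hat x$.

We call this a *stateless protocol*. It *uses $b'$ bits per weight* if every string, including the output, has at most $b'n$ bits.

### 3.2 The Benchmark

For an integer $b\ge1$, let $\delta_\star=2^{1-b}$ and let $r$ be uniform in $[0,\delta_\star)^n$. The shifted grid
$$\mathcal G_r=(\delta_\star\mathbb Z^n+r)\cap[-1,1)^n$$
has $2^{bn}$ points, and the benchmark is $\min_{\mathcal G_r}f$. Markov et al. use one shift for all coordinates. Their argument depends on the benchmark's shift only through its one-dimensional marginals, so it applies equally to $\mathcal G_r$. Our result is for independent shifts and, more generally, for the following class.

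**Definition 1** ($b$-bit format). A random finite set $\mathcal G\subseteq[-1,1]^n$ is a *$b$-bit format* if $\mathbb E|\mathcal G\cap A|\le 2^{bn}\operatorname{vol}(A)/2^n$ for every measurable $A$.

This includes $\mathcal G_r$ and every randomly shifted lattice of the same density. It also includes any codebook of $2^{bn}$ points, shifted by a uniform vector modulo $2$.

### 3.3 Why Rounding Is Not Enough

Let $b\ge2$ and $f(x)=\frac12\langle w,x\rangle^2$, where $w_i=2^{-bi}$. For every shift, the values of $\langle w,x\rangle$ on $\mathcal G_r$ form an arithmetic progression of step $\delta_\star2^{-bn}$ that crosses zero. So the benchmark is at most $\delta_\star^24^{-bn}$.

Now round any point to a freshly shifted grid of spacing $\delta$. Each coordinate error has standard deviation $\delta/\sqrt{12}$. However these errors are correlated, $\langle w,x\rangle$ has standard deviation at least
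$$\Big(w_1-\sum_{i>1}w_i\Big)\frac{\delta}{\sqrt{12}}\ \ge\ \frac{2^{-b}\delta}{6}.$$
Matching the benchmark in expectation therefore takes about $bn$ bits *per weight*.

This loss is PL with $\alpha=\beta$. Hence Theorem 2 of Markov et al. should be read as assuming a unique minimizer, which its proof uses.

## 4 Quantized Training at the Optimal Rate

### 4.1 Background and Assumptions

Our only assumption is that $f$ is convex on a neighborhood of the cube. Throughout, $b>0$ is fixed, $n$ is sufficiently large, and constants in $O(\cdot)$ may depend on $b$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $f$. Polynomially many such events hold together w.o.p. Running time is measured in the real-number model, with unit cost for elementary functions, rounding, the normal distribution function and reading a random real.

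We write $\gamma$ for the standard Gaussian measure, $g$ for a sample from it, and $\varphi$ for the one-dimensional density. Unmarked norms are Euclidean.

### 4.2 Main Theoretical Results

**Theorem 2.** *There is a stateless protocol that uses $b+O((\log n)^{-1/20})$ bits per weight, $n^{5+o(1)}$ rounds and polynomial time, with the following guarantee. For every convex $f$ and every $b$-bit format $\mathcal G$, with overwhelming probability,*
$$f(\hat x)\le\min_{x\in\mathcal G}f(x).$$

**Discussion.** The benchmark is the result of exhaustive search over $2^{bn}$ models, and the comparison holds for each loss separately. As in QSDP, the output need not belong to $\mathcal G$. Here, however, it has asymptotically the same size as a point of $\mathcal G$. Decoding is local to small buckets of coordinates, so a worker can decode one layer at a time. The owner keeps polynomially many full-precision numbers.

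The precision is also unaffected by noise.

**Corollary 3** (Stochastic and quantized gradients). *Suppose each reply instead contains fresh unbiased estimates $\hat f$ of $f(y)$ and $\widehat\nabla$ of a fixed subgradient at $y$, with $\operatorname{Var}\hat f\le G^2$ and $\mathbb E\|\widehat\nabla\|^2\le G^2/n$. Let $0<\varepsilon\le G$. With $b+O((\log n)^{-1/20})$ bits per weight, one can obtain $f(\hat x)\le\min_{\mathcal G}f+\varepsilon$ w.o.p., in $\operatorname{poly}(n,G/\varepsilon)$ rounds and time. If $G/\varepsilon=O(1)$, then $n^{o(1)}$ rounds suffice and the owner stores $O(n\log n)$ numbers.*

In this normalization, $f$ varies by at most $2G$ over the cube. An unbiased gradient quantizer of bounded variance changes only $G$.

**Theorem 4** (Lower bounds). *Let $b\ge1$ be an integer. Suppose a stateless protocol uses $b'$ bits per weight and, for every convex 1-Lipschitz $f$, achieves $f(\hat x)\le\min_{\mathcal G_r}f$ with probability at least $1/2$. Then:*

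1. *$b'\ge b-2/n$.*
2. *If it uses at most $T\ge2$ rounds and $R\le n$ random bits in total, public or private, then*
$$b'\ge b+\tfrac12\log_2\frac{n}{R+\log_2T}-O(1).$$

### 4.3 Analysis Overview

We use the parameters
$$\ell=\ln n,\qquad \eta=\ell^{-1/20},\qquad \rho=\eta^3,\qquad J=\lfloor\eta^{-5}\rfloor,\qquad \xi=\eta\,\ell^{-n}.$$
Rescale the cube to $Q=[-a,a]^n$ with $a=\sqrt\eta$, so that $\varphi$ is nearly constant on $[-a,a]$. Define
$$q=\min\big\{t:\operatorname{vol}\{x\in Q:f(x)\le t\}\ge2^{-(b+\eta)n}\operatorname{vol}Q\big\},\qquad K=\{x\in Q:f(x)\le q\}.$$
The set $\{f<q\}$ fills at most a $2^{-(b+\eta)n}$ fraction of $Q$. By Definition 1,
$$\Pr\big[\min\nolimits_{\mathcal G}f<q\big]\le2^{-\eta n}.\tag{1}$$
It therefore suffices to make one query in the unknown convex body $K$.

A cutting-plane method would find such a point, but it places its queries precisely, which takes long messages. We instead let the owner choose a distribution for the query. Call a matrix $L$ *admissible* if it is lower triangular, has positive diagonal, and satisfies $\|L\|_{\rm op}\le1$. A sample $\mu+Lg$ can be sent in about
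$$D(\mu,L)=\mathrm{KL}\big(\mathcal N(\mu,LL^\top)\,\|\,\gamma\big)=\tfrac12\big(\|\mu\|^2+\|L\|_F^2-n\big)-\sum_i\ln L_{ii}$$
nats. This cost is convex in $(\mu,L)$ and is at least $\frac12\|\mu\|^2$.

One Gaussian is too wasteful. For example, an isotropic Gaussian must be about $\sqrt{\log n}$ times narrower than a cube to fit inside it. We therefore use many stages, each of which can correct the noise of the earlier ones. Set
$$\sigma_j=(1+\rho)^{-j/2}\ \ (0\le j\le J),\qquad \sigma_{J+1}=0,\qquad s_j^2=\sigma_j^2-\sigma_{j+1}^2,\qquad\sigma=\sigma_J=s_J.$$
Then $\sum_js_j^2=1$ and $\ln(1/\sigma)=(\frac12+o(1))\eta^{-2}$, and every $s_j$ is $n^{-o(1)}$. A query is the endpoint $y=x_{J+1}$ of a path
$$x_0=0,\qquad x_{j+1}=x_j+s_j(\mu_j+L_ju_j),\tag{2}$$
where the $u_j$ are independent standard Gaussians and $L_j=I$ for $j<J$. The last matrix $L_J$ handles the few directions in which $K$ is extremely thin.

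Let $p=\int_{-(1+\eta)a}^{(1+\eta)a}\varphi$ and $\lambda=b\ln2+\ln(1/p)$. For large $n$ we have $\lambda+3\le\ln\ell$. A *budget* is a vector $(B_0,\dots,B_J)$ of nonnegative integer multiples of $\eta n/(J+1)$ such that
$$B_J\ge\eta n,\qquad \sum_jB_j\le(\lambda+11\eta)n.$$
Its total is at most $n\ln\ell$, and there are at most $\ell^{J+1}=n^{o(1)}$ budgets. The key lemma says that someone who knew $K$ could steer the path into it within a budget.

**Lemma 5** (Reference path). *There are a budget $B^\star$, maps $\mu_0^\star,\dots,\mu_J^\star:\mathbb R^n\to\mathbb R^n$ and an admissible $L^\star$ with the following property. Let $x_j^\star$ be the path (2) with $\mu_j=\mu_j^\star(x_j^\star)$ and $L_J=L^\star$, and let $y^\star$ be its endpoint. Then w.o.p.:*

- *(a) $\frac12\|\mu_j^\star(x_j^\star)\|^2\le B_j^\star$ for all $j<J$;*
- *(b) $D(\mu_J^\star(x_J^\star),L^\star)\le B_J^\star-\eta n$;*
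- *(c) $K$ contains the point $x_J^\star+\sigma\mu_J^\star(x_J^\star)$ and the ball of radius $\xi$ around $y^\star$.*

The owner does not know $K$, so it searches a tree of paths. In the analysis, we pair each path with the reference path driven by the same noise. A query outside $K$ yields a direction separating the two endpoints. Regret bounds carry this separation up the tree. If every query missed $K$, the paths would be separated at the root, where both equal $0$.

## 5 The Protocol

### 5.1 Weight Quantization

Each stage is sent with the following encoder. Lengths are in nats, that is, bits multiplied by $\ln 2$.

**Lemma 6** (Gaussian encoder). *Let $\psi_1,\dots,\psi_n$ be efficiently evaluable densities known to both parties, with $1/\ell\le\psi_i/\varphi\le\ell$. Suppose the owner holds $\mu$ and an admissible $L$ with $D(\mu,L)\le n\ln\ell$. Using fresh randomness, it can produce a self-delimiting string that decodes to $z=\mu+Lu$, where $u$ is exactly standard Gaussian. W.o.p. the length is at most*
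$$D(\mu,L)-\sum_i\ln\frac{\psi_i(z_i)}{\varphi(z_i)}+O\big(n\,\ell^{-1/3}\ln^2\ell\big).$$
*A polynomial-time implementation agrees with this encoder w.o.p.*

We choose the $\psi_i$ to favor paths that end in the cube. With $g$ scalar, define
$$h(t)=\eta+\frac{1-\eta}{p}\,\mathbf 1\{|t|\le(1+\eta)a\},\qquad h_j(t)=\mathbb E\,h(t+\sigma_jg).$$
Thus $h_0(0)=1$ and $h_{J+1}=h$. At stage $j$ and state $x$, we use
$$\psi_i(z)=\varphi(z)\,\frac{h_{j+1}(x_i+s_jz)}{h_j(x_i)}.\tag{3}$$
These are densities because $\sigma_j^2=s_j^2+\sigma_{j+1}^2$. They satisfy the hypothesis of Lemma 6 because $\max h/\min h\le\ell$. Write $\mathrm{Step}_j(x;\mu,L)=x+s_jz$ for the resulting next state.

Every call to Step uses its own segment of the tape. The message for a query consists of its $J+1$ strings and an $O(\log n)$-bit label that identifies its path in the search tree. The decoder reconstructs $x_1,\dots,x_{J+1}$ in order and clips the result to $Q$.

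### 5.2 The Search

Let $N=\lceil\sigma^{-3}\rceil$. For a budget $B$, set $R_j=\sqrt{2B_j}$ and
$$\mathcal W=\{(\mu,L):L\text{ is admissible and }D(\mu,L)\le B_J\}.$$
The owner runs Search$(0,0)$ once for each budget. It outputs the transmitted message with the smallest loss.

> **Search$(j,x)$ for $j<J$.**
>
> 1. Set $\mu_1=0$.
> 2. For $t=1,\dots,N$, compute $v_t=\text{Search}\big(j+1,\mathrm{Step}_j(x;\mu_t,I)\big)$. Let $\mu_{t+1}$ be the projection of $\mu_t-R_jv_t/\sqrt N$ onto $\{\|\mu\|\le R_j\}$.
> 3. Return $\frac1N\sum_tv_t$.
>
> **Search$(J,x)$.**
>
> 1. Run the ellipsoid method on $\mathcal W$ for the number of steps given in Lemma 9. At a center outside $\mathcal W$, cut with a hyperplane separating it from $\mathcal W$. At the $t$-th center $w_t=(\mu_t,L_t)$ inside $\mathcal W$:
>    - Draw $y_t=\mathrm{Step}_J(x;\mu_t,L_t)=x+\sigma(\mu_t+L_tu_t)$.
>    - If $y_t\notin Q$, let $v_t$ be the outer unit normal of a violated facet. Otherwise send $y_t$ to a worker, and let $v_t$ be the normalized subgradient.
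>    - Define the linear functional $c_t(\mu,L)=\langle v_t,\mu+Lu_t\rangle$, and keep the halfspace $\{w:c_t(w_t-w)\ge0\}$.
> 2. Find a probability vector $\omega$ such that
> $$\max_{w\in\mathcal W}\sum_t\omega_t\,c_t(w_t-w)\le\xi/2.\tag{4}$$
> 3. Return $\sum_t\omega_tv_t$ normalized to unit length, or $0$ if the sum vanishes.

If a subgradient is zero, its query is a minimizer and the owner outputs it at once. The owner aborts rather than exceed the length or time bounds of Theorem 2. We show that w.o.p. it does not need to.

## 6 Conclusion

For convex losses in high dimension, stateless workers can train a quantized model at essentially the precision needed to store it. Conditioning and gradient noise need not affect that precision.

Three questions remain. Our $o(1)$ term decays very slowly, and we do not know the best rate. The exact guarantee uses superlinear memory at the owner, which may be avoidable. Finally, we do not know which nonconvex losses admit a similar guarantee. In particular, our results do not cover nonconvex PL losses.

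## A Convergence Proofs

### A.1 Overview

Section A.2 constructs the reference path, and Section A.3 proves Theorem 2. Sections A.4 and A.5 prove Corollary 3 and Theorem 4. The encoder is analyzed in Section A.6.

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use four known facts.

**(F1) Log-Sobolev inequality** (Bakry et al., 2014). If $H$ is smooth and convex and $\nu\propto e^{-H}\gamma$, then $\mathrm{KL}(\gamma\|\nu)\le\frac12\mathbb E\|\nabla H(g)\|^2$.

**(F2) Isotropic bodies.** Suppose the uniform distribution on a convex body $\tilde K\subset\mathbb R^n$ has mean zero and identity covariance. Then $\tilde K$ contains the unit ball (Kannan et al., 1995). Its gauge $\|x\|_{\tilde K}=\inf\{t>0:x\in t\tilde K\}$ satisfies $\mathbb E\|g\|_{\tilde K}\le C\ln n$ for a universal constant $C$ (Bizeul and Klartag, 2025, Corollary 1.6).

**(F3) Projections and sections** (Rogers and Shephard, 1958). For a convex body $K$ and a $k$-dimensional subspace $F$ with orthogonal projection $P_F$,
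$$\operatorname{vol}_k(P_FK)\cdot\max_z\operatorname{vol}_{n-k}\big(K\cap(z+F^\perp)\big)\le\tbinom nk\operatorname{vol}K.$$

**(F4) Poisson representation** (Li and El Gamal, 2018). Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. Let $\Lambda>0$ be a probability density with respect to $P$, and put $\kappa=\arg\min_kt_k/\Lambda(Z_k)$. Then $Z_\kappa$ has law $\Lambda P$, and the minimum $\Theta$ is an independent standard exponential. Given $Z_\kappa$ and $\Theta$, the variable $\kappa-1$ is Poisson with mean at most $\Theta\Lambda(Z_\kappa)$. Consequently, given $Z_\kappa$, the index $\kappa$ is stochastically dominated by a geometric variable of mean $1+\Lambda(Z_\kappa)$.

### A.2 The Reference Path

Let $\bar x$ be the centroid of $K$, and put $K'=(1-2\eta)K+2\eta\bar x\subseteq K$. By convexity,
$$K=K'+\eta(K-\bar x)+\eta(K-\bar x).\tag{5}$$
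The Gaussian density on $Q$ is at least $(2\pi)^{-n/2}e^{-\eta n/2}$. Also $2a/\sqrt{2\pi}\ge pe^{-\eta}$ and $\operatorname{vol}K'\ge e^{-3\eta n}2^{-(b+\eta)n}(2a)^n$. Therefore
$$-\ln\gamma(K')\le(\lambda+6\eta)n.\tag{6}$$

For $0\le j\le J$, define
$$V_j(x)=-\ln\Pr[x+\sigma_jg\in K'].$$
This function is positive, and it is convex by Prékopa's theorem. Its Hessian is
$$\sigma_j^{-2}\big(I-\operatorname{Cov}(g\mid x+\sigma_jg\in K')\big)\preceq\sigma_j^{-2}I.$$
For $j<J$ we have $e^{-V_j(x)}=\mathbb E\,e^{-V_{j+1}(x+s_jg)}$.

The next two lemmas show that $V_j$ nearly pays for all the remaining stages.

**Lemma 7.** *For $j<J$, let $\mu_j^\star(x)$ minimize*
$$\tfrac12\|\mu\|^2+\mathbb E\,V_{j+1}\big(x+s_j(\mu+g)\big).$$
*The minimum is at most $V_j(x)+\rho^2n/2$.*

*Proof.* Let $\mu$ be the minimizer, and set
$$H(g)=V_{j+1}\big(x+s_j(\mu+g)\big)+\langle\mu,g\rangle+\tfrac12\|\mu\|^2.$$
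Then $\mathbb EH$ is the minimum value. A Gaussian change of variables gives $\mathbb Ee^{-H}=e^{-V_j(x)}$, and optimality of $\mu$ gives $\mathbb E\nabla H=0$.

Since $s_j^2=\rho\sigma_{j+1}^2$, we have $0\preceq\nabla^2H\preceq\rho I$. Each partial derivative of $H$ is thus centered and $\rho$-Lipschitz, so the Poincaré inequality gives $\mathbb E\|\nabla H\|^2\le\rho^2n$. By (F1),
$$\mathbb EH-V_j(x)=\mathbb EH+\ln\mathbb Ee^{-H}=\mathrm{KL}(\gamma\|\nu)\le\rho^2n/2.\qquad\square$$

**Lemma 8.** *There are an admissible $L^\star$ and a map $\mu_J^\star$ such that, for every $x$,*
$$x+\sigma\mu_J^\star(x)\in K',\qquad D(\mu_J^\star(x),L^\star)\le V_J(x)+\eta n.$$
*Moreover, $\eta(K-\bar x)$ contains the ball of radius $\xi$ around $0$, and w.o.p. it contains $\sigma L^\star g$.*

*Proof.* Let $\Sigma$ be the covariance of the uniform distribution on $K$, with eigenvalues $\tau_1^2\le\dots\le\tau_n^2$. Call $i$ *thin* if $\tau_i<\ell^2\sigma/\eta$. Let $k$ be the number of thin indices, and let $F$ be the span of their eigenvectors.

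*There are few thin directions.* Gaussians maximize entropy for a given covariance, so
$$\ln\operatorname{vol}K\le\sum_i\ln\big(\sqrt{2\pi e}\,\tau_i\big).$$
Also $\operatorname{vol}K\ge\gamma(K')$ and $\sum_i(\ln\tau_i)_+\le\sum_i\tau_i^2\le n$. With (6), this gives, for every $k'$,
$$\sum_{i\le k'}\ln(1/\tau_i)\le(\lambda+3)n\le n\ln\ell.$$
In particular $\tau_1\ge\ell^{-n}$. Each thin index has $\ln(1/\tau_i)\ge\eta^{-2}/3$, so $k\le3\eta^2n\ln\ell$.

*The noise fits in $K$.* Apply (F2) to $\tilde K=\Sigma^{-1/2}(K-\bar x)$. It shows that $\eta(K-\bar x)$ contains the ball of radius $\eta\tau_1\ge\xi$.

Let $A$ have the eigenvectors of $\Sigma$, with eigenvalues $\min\{1,\eta\tau_i/(\ell^2\sigma)\}$. Let $L^\star$ be the Cholesky factor of $A^2$, which is admissible. Then $\sigma L^\star g$ has the law of
$$\sigma Ag=\eta\ell^{-2}\Sigma^{1/2}Mg$$
for a matrix $M$ with $0\preceq M\preceq I$.

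We can write $g$ in law as $Mg$ plus an independent centered Gaussian. Jensen's inequality then gives $\mathbb E\|Mg\|_{\tilde K}\le\mathbb E\|g\|_{\tilde K}\le C\ell$. The gauge is 1-Lipschitz, so $\|Mg\|_{\tilde K}\le\ell^2$ w.o.p. On this event $\sigma Ag\in\eta(K-\bar x)$.

*The cost is small.* Let $\nu$ be the law of $g$ conditioned on $x+\sigma g\in K'$. Let $\mu=\mu_J^\star(x)$ be its mean, and let $\nu_0$ be its centered version. By convexity $x+\sigma\mu\in K'$, and
$$V_J(x)=\mathrm{KL}(\nu\|\gamma)=\tfrac12\|\mu\|^2+\mathrm{KL}(\nu_0\|\gamma).$$

Project a uniform point of $K$ onto $F$. The projection has entropy at most $\sum_{i\le k}\ln(\sqrt{2\pi e}\,\tau_i)$, so the supremum of its density is at least $\prod_{i\le k}(\sqrt{2\pi e}\,\tau_i)^{-1}$. That density is a section volume divided by $\operatorname{vol}K$. By (F3),
$$\operatorname{vol}_k(P_FK)\le\tbinom nk\prod_{i\le k}\sqrt{2\pi e}\,\tau_i.$$
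The projection of $\nu_0$ onto $F$ is supported on a translate of $\sigma^{-1}P_FK$, whose Gaussian measure is at most its volume. By data processing,
$$\mathrm{KL}(\nu_0\|\gamma)\ge\sum_{i\le k}\ln\frac{\sigma}{\sqrt{2\pi e}\,\tau_i}-\ln\tbinom nk.$$
On the other hand, $\operatorname{tr}A^2\le n$ gives
$$D(\mu,L^\star)\le\tfrac12\|\mu\|^2+\sum_{i\le k}\ln\frac{\ell^2\sigma}{\eta\tau_i}.$$
The $\tau_i$ cancel on subtracting, and we obtain
$$D(\mu,L^\star)-V_J(x)\le k\ln\frac{\sqrt{2\pi e}\,\ell^2}{\eta}+\ln\tbinom nk=O(\eta^2n\ln^2\ell)\le\eta n.\qquad\square$$

**Proof of Lemma 5.** Use the maps and the matrix from Lemmas 7 and 8. Part (c) follows from Lemma 8 and (5).

Put $Y_j=\|\mu_j^\star(x_j^\star)\|$ for $j<J$, and $Y_J=\sqrt{2V_J(x_J^\star)}$. Telescoping Lemma 7 and using (6),
$$\sum_{j=0}^J\tfrac12\mathbb EY_j^2\le V_0(0)+J\rho^2n/2\le(\lambda+7\eta)n.\tag{7}$$

We next show that each $Y_j$ is concentrated. For $j<J$, the map $x\mapsto x+s_j\mu_j^\star(x)$ is the proximal map of the convex function $s_j^2\,\mathbb EV_{j+1}(\cdot+s_jg)$. A proximal map and its difference from the identity are both 1-Lipschitz. Since $\sum_js_j^2=1$, every $x_j^\star$ with $j\le J$ is a 1-Lipschitz function of $(u_0,\dots,u_{j-1})$. Hence $Y_j$ is $s_j^{-1}$-Lipschitz for $j<J$.

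The same holds for $j=J$, because positivity and the Hessian bound imply $\|\nabla V_J\|^2\le2V_J/\sigma^2$.

As $s_j^{-1}=n^{o(1)}$, Gaussian concentration gives $Y_j\le\mathbb EY_j+n^{1/4}$ w.o.p. Together with (7), this yields
$$\tfrac12Y_j^2\le\tfrac12\mathbb EY_j^2+n^{4/5}.$$
Let $B_j^\star$ be the right side rounded up to a multiple of $\eta n/(J+1)$, with $2\eta n$ added when $j=J$. By (7), the total is at most $(\lambda+11\eta)n$, so $B^\star$ is a budget. Part (a) is now immediate, and part (b) follows from Lemma 8. $\square$

### A.3 Analysis of the Search

We analyze the protocol with the exact encoder of Lemma 6. Its polynomial-time implementation agrees with it on all calls w.o.p. Also, w.o.p. every noise vector has norm at most $2\sqrt n$. Then every $c_t$ has norm at most $n$, where matrices carry the Frobenius norm.

**Lemma 9.** *If all $c_t$ have norm at most $n$, then after $O(n^4\ln(n/\xi))=n^{5+o(1)}$ ellipsoid steps, weights satisfying (4) exist and can be found in polynomial time.*

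*Proof.* The set $\mathcal W$ is compact and convex, has dimension at most $n^2$, and has a polynomial-time separation oracle. It lies in the ball of radius $n$ around $0$, which we take as the first ellipsoid. It contains the ball of radius $1/(2n)$ around $(0,(1-1/n)I)$, on which $D\le2$.

Suppose some $w\in\mathcal W$ satisfies $c_t(w_t-w)>\xi/4$ for every $t$. Then the set
$$w+\frac{\xi}{8n^2}(\mathcal W-w)$$
survives all cuts, and it contains a ball of radius $\xi/(16n^3)$. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2n^2+2)}$, so this is impossible after $O(n^4\ln(n/\xi))$ steps.

Thus some center lies in $\mathcal W$, and $\max_w\min_tc_t(w_t-w)\le\xi/4$. By the minimax theorem, some $\omega$ makes the left side of (4) at most $\xi/4$. That left side is convex in $\omega$, and evaluating it is linear optimization over $\mathcal W$. It can therefore be minimized to within $\xi/4$ in time polynomial in $n$ and $\ln(1/\xi)$ (Grötschel et al., 1988). $\square$

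**Lemma 10.** *W.o.p. the run with budget $B^\star$ sends a point of $K$ to a worker.*

*Proof.* Each call to Step produces noise that is standard Gaussian conditionally on the entire past. Pad unused leaves with dummy draws. Along any fixed root-to-leaf path, the vectors $u_0,\dots,u_J$ are then independent standard Gaussians.

Attach to each node the reference state $x^\star$ driven by the noise on its path. There are polynomially many leaves, so w.o.p. the conclusions of Lemma 5 hold on all paths. Assume that they do, and suppose that no query lies in $K$.

*The last stage.* Consider a call Search$(J,x)$ with reference state $x^\star$, and put $w^\star=(\mu_J^\star(x^\star),L^\star)$. For each $t$, either $y_t\notin Q$ or $f(y_t)>q$. In both cases
$$\langle v_t,y_t-z\rangle\ge0\quad\text{for all }z\in K.\tag{8}$$
Let $y_t^\star$ be the reference endpoint with the same noise $u_t$. By Lemma 5(c), we may take $z=y_t^\star+\xi v_t$. This gives
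$$\xi\le\langle v_t,y_t-y_t^\star\rangle=\langle v_t,x-x^\star\rangle+\sigma\,c_t(w_t-w^\star).\tag{9}$$

Let $\bar v=\sum_t\omega_tv_t$, and let $v$ be the returned vector. Consider $w=w^\star-(\eta^2\sqrt n\,v,\,0)$. Passing from $w^\star$ to $w$ increases $D$ by at most
$$\eta^2n\sqrt{2\ln\ell}+\eta^4n/2\le\eta n,$$
so $w\in\mathcal W$ by Lemma 5(b). Applying (4) to this $w$ gives
$$\sum_t\omega_tc_t(w_t-w^\star)\le\xi/2-\eta^2\sqrt n\,\|\bar v\|.$$
Averaging (9) with the weights $\omega_t$ now yields
$$\langle\bar v,x-x^\star\rangle\ge\xi/2+\sigma\eta^2\sqrt n\,\|\bar v\|.$$
Hence $\bar v\ne0$, and
$$\langle v,x-x^\star\rangle\ge\sigma\eta^2\sqrt n.\tag{10}$$

*The earlier stages.* We claim that every call Search$(j,x)$ returns a vector $v$ with $\|v\|\le1$ and
$$\langle v,x-x^\star\rangle\ge m_j:=\sigma\eta^2\sqrt n-\frac1{\sqrt N}\sum_{i=j}^{J-1}s_iR_i.$$
For $j=J$ this is (10).

Let $j<J$, assume the claim for $j+1$, and write $\mu^\star=\mu_j^\star(x^\star)$. The noise cancels in the difference between the $t$-th child and its reference state. That difference is $x-x^\star+s_j(\mu_t-\mu^\star)$. Averaging the claim over the children gives
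$$m_{j+1}\le\langle v,x-x^\star\rangle+\frac{s_j}N\sum_t\langle v_t,\mu_t-\mu^\star\rangle.$$
By Lemma 5(a), $\|\mu^\star\|\le R_j$. The regret bound for projected online gradient descent (Zinkevich, 2003) holds for every sequence with $\|v_t\|\le1$, and bounds the last sum by $R_j\sqrt N$. This proves the claim.

*The root.* Here $x=x^\star=0$, so $m_0\le0$. But Cauchy–Schwarz gives $\sum_is_iR_i\le\sqrt{2n\ln\ell}$, and therefore
$$m_0\ge\sigma\sqrt n\,\big(\eta^2-\sqrt{2\sigma\ln\ell}\big)>0.$$
This is a contradiction. $\square$

**Proof of Theorem 2.**

*Loss.* By Lemma 10, $f(\hat x)\le q$ w.o.p. Now apply (1).

*Rounds and time.* There are $n^{o(1)}$ budgets. Each leads to $N^J$ calls of the last stage, where
$$N^J=\exp\big(O(\eta^{-7})\big)=\exp\big(O(\ell^{7/20})\big)=n^{o(1)}.$$
Lemmas 6 and 9 give the stated bounds.

*Message length.* Sum the bound of Lemma 6 along a path. The costs $D$ total at most $(\lambda+11\eta)n$. The error terms and the label total at most $\eta n$, since $J\le\ell^{1/4}$. The ratios in (3) telescope. So w.o.p. the message for an endpoint $y$ has length at most
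$$(\lambda+12\eta)n-\sum_{i=1}^n\ln h(y_i).\tag{11}$$
Only points of $Q$ are sent, and for these $h(y_i)\ge(1-\eta)/p$. Since $\lambda=b\ln2+\ln(1/p)$, the length is at most $(b\ln2+14\eta)n$ nats. This is $b+O(\eta)$ bits per weight. $\square$

### A.4 Stochastic and Quantized Gradients

**Proof of Corollary 3.** Send each message $O(\ell^2G^2/\varepsilon^2)$ times, and combine the replies by the median-of-means method. In the original scale $[-1,1]^n$, w.o.p. all values are then accurate to $\varepsilon/8$ and all subgradients to $\varepsilon/(8\sqrt n)$.

Suppose every query has $f(y)>q+\varepsilon/2$. The cube has diameter $2\sqrt n$, so each estimated subgradient $\widetilde\nabla$ satisfies
$$\langle\widetilde\nabla,y-z\rangle\ge\varepsilon/4\quad\text{for all }z\in K.\tag{12}$$
This implies (8), which is the only property of the replies used in Lemma 10. We reach the same contradiction. So some query has loss at most $q+\varepsilon/2$, and the query with the smallest estimated loss has true loss at most $q+\varepsilon$.

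Now let $G/\varepsilon=O(1)$, and work again in $Q$. Put $\Delta=\sqrt{\sigma n}$. Replace Search$(J,x)$ by the following step. Draw one point $y=\mathrm{Step}_J(x;0,I)=x+\sigma u$, and let $\bar y$ be its projection onto $Q$.

- If $\|y-\bar y\|\ge\Delta$, return $v=(y-\bar y)/\|y-\bar y\|$.
- Otherwise send the message, which decodes to $\bar y$, and return the normalized estimated subgradient $v$.

Suppose again that all queries have loss above $q+\varepsilon/2$. We claim that $\langle v,y-z\rangle\ge\Delta$ for all $z\in K$. In the first case, this is a property of projections. In the second, (12) and the bound $\|\widetilde\nabla\|\le2G/\sqrt n$ give, after rescaling,
$$\langle v,\bar y-z\rangle\ge\frac{a\varepsilon\sqrt n}{8G}\ge2\Delta,$$
and the claim follows.

Take $z=x^\star+\sigma\mu_J^\star(x^\star)$, which lies in $K$ by Lemma 5(c). Then
$$\langle v,x-x^\star\rangle\ge\Delta-\sigma\big(2\sqrt n+\sqrt{2n\ln\ell}\big)\ge\sigma\eta^2\sqrt n.$$
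This is (10), and the rest of Lemma 10 is unchanged.

A transmitted $y$ has at most $\Delta^2/(\eta a)^2\le\eta^2n$ coordinates with $|y_i|>(1+\eta)a$. Each adds at most $\ln\ell$ to (11), so the rate is still $b+O(\eta)$. There are $n^{o(1)}$ queries. No matrix is stored, and the recursion keeps $O(Jn)$ numbers. $\square$

### A.5 Lower Bounds

**Proof of Theorem 4.**

*Part 1.* Divide $[-1,1]^n$ into $2^{bn}$ cells of side $\delta_\star$. Let $z$ be the center of a uniformly random cell, and let $f(x)=\|x-z\|_\infty$. Almost surely $\mathcal G_r$ has a point in the interior of this cell, so a successful output must lie there too.

For a fixed tape, fewer than $2^{b'n+1}$ points can be decoded. The success probability is thus at most $2^{b'n+1-bn}$, which gives $b'\ge b-2/n$.

*Part 2.* Over all values of the random bits, fewer than $2^{R+b'n+1}\le4^n2^{b'n}$ points can be decoded. A ball of radius $d=2^{-b'}\sqrt n/20$ has volume at most $(\sqrt{2\pi e}\,2^{-b'}/20)^n$. Since $4\sqrt{2\pi e}<20$, some $z\in[-\frac12,\frac12]^n$ is at distance at least $d$ from all decodable points.

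Run the protocol on $f_0(x)=\|x-z\|$ for every value of its random bits. Let $y_1,\dots,y_M$ be all the points queried or output, so $M\le2^R(T+1)$. Set
$$v_t=\frac{y_t-z}{\|y_t-z\|},\qquad f(x)=\max_{t\le M}\langle v_t,x-z\rangle.$$
This loss is convex and 1-Lipschitz. It satisfies $f\le f_0$ with equality at each $y_t$, so the values and gradients of the two losses agree there. Every run on $f$ therefore coincides with the corresponding run on $f_0$, and $f(\hat x)\ge d$ always.

The point of $\mathcal G_r$ nearest to $z$ is $z+\delta_\star w$, with $w$ uniform in $[-\frac12,\frac12]^n$. By Hoeffding's inequality and a union bound, its loss is at most $\delta_\star\sqrt{\ln(4M)/2}$ with probability at least $3/4$. Success with probability $1/2$ forces
$$2^{-b'}\sqrt n/20\le2^{1-b}\sqrt{\ln(4M)/2}.$$
Since $\ln(4M)=O(R+\log_2T)$, the claim follows. $\square$

### A.6 Deferred Proof of Lemma 6

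Split the coordinates into consecutive buckets of size $m=\lceil\ell^{1/3}\rceil$, the last possibly smaller. We generate $z=\mu+Lu$ one bucket at a time, each from its exact conditional law. This makes $u$ standard Gaussian.

Let $L_S$ be the diagonal block of $L$ for bucket $S$, and let $L'$ be $L$ with these blocks set to zero. Then $\|L_S\|_{\rm op}\le1$ and $\|L'\|_{\rm op}\le2$. Given the earlier buckets, the required law of $z_S$ is $\mathcal N(\zeta_S,L_SL_S^\top)$, where $\zeta=\mu+L'u$. Let $\Lambda_S$ be its density with respect to $\prod_{i\in S}\psi_i$, and put
$$d_S=\tfrac12\|\zeta_S\|^2-\ln\det L_S\ \ge\ 0.$$

Call $S$ *light* if $d_S\le m^2$, and *heavy* otherwise. The type is determined before $z_S$ is drawn and is sent in one bit. Integers are sent with the Elias code, which spends $\ln(2+|k|)+O(\ln\ln(3+|k|))$ nats on $k$.

*Light buckets.* Use (F4), with the candidates $Z_k\sim\prod_{i\in S}\psi_i$ taken from the tape, and send $\kappa$. We have
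$$\ln\Lambda_S(z_S)\le d_S+\langle\zeta_S,L_Su_S\rangle+m\ln\ell.$$
The middle term is conditionally a centered Gaussian with variance at most $2m^2$. So $\Lambda_S(z_S)\le n$ w.o.p., and then $\kappa\le n^2$ w.o.p. by (F4).

The implementation examines only the first $n^2$ candidates. It generates their coordinates by rejection sampling from $\varphi$, with at most $n$ trials each. It thus runs in polynomial time and agrees with the exact encoder w.o.p.

By (F4), conditionally on the past,
$$\mathbb E\big[\kappa/\Lambda_S(z_S)\big]\le\mathbb E\big[1+1/\Lambda_S(z_S)\big]=2.$$
Markov's inequality, applied to the product over light buckets, gives w.o.p.
$$\sum_{S\text{ light}}\ln\kappa_S\le\sum_{S\text{ light}}\ln\Lambda_S(z_S)+O(n/m).$$
The Elias code adds $O(\ln\ell)$ per bucket.

*Heavy buckets.* These are sent one coordinate at a time. Given the earlier coordinates, the required law of $z_i$ is Gaussian with variance $L_{ii}^2\le1$. Put $e_i=\lceil\log_2(1/L_{ii})\rceil$.

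The tape supplies $\chi_i$, distributed as the norm of a three-dimensional standard Gaussian, and a uniform shift. The owner draws a Gaussian with the required mean and with variance $L_{ii}^2-4^{-e_i}$. It rounds this to the randomly shifted grid of spacing $2^{1-e_i}\chi_i$. It then sends $e_i$ and the grid index $k_i$.

The rounding error is independent of the input and has the law of $2^{-e_i}\chi_iU$, with $U$ uniform in $[-1,1]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform in $[-1,1]$, so $\chi_iU$ is standard Gaussian. Hence $z_i$ has the required law.

Since $|k_i|\le1+2^{e_i}|z_i|/\chi_i$, the length for coordinate $i$ is at most
$$e_i\ln2+O\big(\ln(2+e_i)+\ln(1+|z_i|)+\ln(1+1/\chi_i)\big).$$
Its contribution to $\ln\Lambda_S(z_S)$ is at least
$$(e_i-1)\ln2+\tfrac12(z_i^2-u_i^2)-\ln\ell.$$
The length therefore exceeds this contribution by at most
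$$O\big(\ln\ell+\ln(2+e_i)+X_i\big),\qquad X_i=u_i^2+\ln(1+1/\chi_i).\tag{13}$$

We sum (13) using three observations.

- We have $\|\mu\|^2\le2D$ and $-\ln\det L\le D+n/2$. So $\sum_Sd_S=O(n\ln\ell)$ whenever $\|u\|\le2\sqrt n$. W.o.p. the heavy buckets thus contain $O(n\ln\ell/m)$ coordinates.
- We have $\sum_ie_i=O(n\ln\ell)$ and $\ln(2+e_i)\le\ln m+(2+e_i)/m$.
- By Cauchy–Schwarz, $\mathbb E[e^{X_i/8}\mid\text{past}]\le C$ for a constant $C$. Apply Markov's inequality to the product of $e^{X_i/8}/C$ over the heavy coordinates. It gives $\sum_{\text{heavy}}X_i=O(n\ln\ell/m)$ w.o.p.

So w.o.p. the total excess over the heavy buckets is $O(n\ln^2\ell/m)$.

*Total length.* W.o.p. the length is at most $\sum_S\ln\Lambda_S(z_S)+O(n\ln^2\ell/m)$. By the chain rule,
$$\sum_S\ln\Lambda_S(z_S)=-\ln\det L+\tfrac12\big(\|z\|^2-\|u\|^2\big)-\sum_i\ln\frac{\psi_i(z_i)}{\varphi(z_i)}.$$
The first two terms on the right together have mean $D(\mu,L)$. Both $\|z\|$ and $\|u\|$ are 1-Lipschitz in $u$ and have second moment $O(n\ln\ell)$. So w.o.p. these two terms exceed their mean by at most $n^{4/5}$. This proves the stated bound. $\square$
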